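# A Short Proof of Completeness for the Orientation Rules for Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal ancestral graphs (MAGs) describe the observed variables of a directed acyclic graph with latent confounders and selection variables. Zhang (2007) showed that eleven orientation rules, R0–R10, find exactly the arrowheads and tails shared by a Markov equivalence class of MAGs. We give a short proof of the whole theorem, including arrowhead completeness and selection variables. Every MAG needed in the proof is built by deleting vertices one at a time and putting arrowheads at each vertex as it is deleted. An analogue of Dirac's theorem on chordal graphs shows that there is always a suitable vertex to delete.

## 1 INTRODUCTION

Conditional independence determines a causal graph only up to Markov equivalence, so one wants to know which edge marks all equivalent graphs share. Meek (1995) answered this for directed acyclic graphs (DAGs). For MAGs, Ali et al. (2005) found rules that give all shared arrowheads, and Zhang (2007) added rules that give all shared tails.

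Zhang's paper sketches the proof, which appears in full in Zhang (2006, 2008). It starts from arrowhead completeness. Its longest part shows that a remaining edge J ∘→ K can be realized as J ↔ K. That part orients the ∘–∘ edges under a system of constraints depending on J and K, and then makes a sequence of equivalence-preserving mark changes. We know of no other proof. Work on background knowledge, such as Wang et al. (2022), Venkateswaran and Perković (2024) and Wang and Zhou (2026), takes the theorem as its starting point.

The proof below needs no constrained orientation, no theory of mark changes, and no separate theorem on arrowheads. We adapt the sink elimination that Dor and Tarsi (1992) introduced for DAGs, and prove two things. Every elimination gives a MAG in the class (Lemma 5). If a circle remains at J on the edge JK, some elimination deletes J before K (Lemma 11). We assume only three background results, Propositions 1–3, none of which concerns the rules.

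Section 2 fixes terminology. Section 3 treats R0–R4 and eliminations. Section 4 treats the other rules and proves the theorem, and Section 5 concludes.

## 2 BACKGROUND

A small example shows the method. Take the DAG J → A → B → C → K with the further edges J → K and A → K. The rules return

J ∘–∘ A ∘–∘ B ∘–∘ C, A → K, C → K, J ∘→ K,

where a circle is an undecided mark. The vertex J carries no tail, and its two neighbors are adjacent. We may therefore put arrowheads at J and delete it. Doing the same with K, C, B and A in turn gives an equivalent graph that has A → J and J ↔ K. So the circle on J ∘→ K does not hide a shared tail.

### 2.1 MAXIMAL ANCESTRAL GRAPHS

Graphs are finite, with at most one edge between two vertices. In a **mixed graph** each end of an edge carries an arrowhead or a tail, so the edges are →, ↔ and —. An edge is **into** a vertex where it has an arrowhead and **out of** a vertex where it has a tail. The symbol ∗ stands for any mark. Each vertex counts as its own ancestor.

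**Definition 1.** A mixed graph is **ancestral** if

- (a1) it has no directed cycle;
- (a2) no directed path joins the two ends of an edge ↔;
- (a3) no edge is into an endpoint of an undirected edge.

The following consequence is immediate, since a tail at C would force C → A.

> **(T)** In an ancestral graph, if A → B ∗→ C or A ∗→ B → C, then any edge between A and C is into C.

An interior vertex of a path is a **collider** if both of its edges on the path are into it. A **collider path** is a path whose interior vertices are all colliders; a single edge qualifies. It is **inducing** if each interior vertex is also an ancestor of an endpoint.

A set **Z** **m-separates** two vertices outside it if every path between them has an interior non-collider in **Z** or a collider with no descendant in **Z**. An ancestral graph is **maximal**, or a MAG, if every nonadjacent pair is m-separated by some set.

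**Proposition 1** (Richardson and Spirtes 2002). *An ancestral graph is maximal if and only if no inducing path joins two nonadjacent vertices.*

A walk may repeat vertices, and a path may not. A walk ⟨V₀, …, Vₙ⟩ is **uncovered** if Vᵢ₋₁ and Vᵢ₊₁ are distinct and nonadjacent for 0 < i < n. An uncovered path on three vertices is an **unshielded triple**. A **chordless cycle** always has at least four vertices, and a graph without one is **chordal**. These notions ignore marks.

**Proposition 2** (Dirac 1961). *A chordal graph that is not complete has two nonadjacent simplicial vertices, that is, vertices whose neighbors form a clique.*

Hence, if a clique of a chordal graph omits some vertex, it omits a simplicial vertex.

### 2.2 MARKOV EQUIVALENCE

Two MAGs on the same vertices are **Markov equivalent** if they have the same m-separations. We write [G] for the class of G.

**Definition 2.** A path ⟨θ, …, α, β, γ⟩ with at least three edges is **discriminating** for β if θ and γ are nonadjacent and each vertex strictly between θ and β is a collider on the path and a parent of γ.

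In a MAG, (T) shows that the last edge of such a path is into γ. It also shows that β is a collider on the path exactly when that edge is into β.

**Proposition 3** (Spirtes and Richardson 1996). *Two MAGs on the same vertices are Markov equivalent if and only if they agree on (e1) adjacencies, (e2) unshielded colliders, and (e3) whether β is a collider, on each path that is discriminating for β in both.*

### 2.3 PARTIAL ANCESTRAL GRAPHS

Fix a MAG G. A mark is **invariant** if every member of [G] has it.

**Definition 3.** The **partial ancestral graph** (PAG) of [G] is obtained from G by replacing each mark that is not invariant with a circle.

The rules start from the adjacencies of G with circles everywhere. A rule is **sound** if it places only invariant marks. Premises are read in the current graph unless G is named.

## 3 ARROWHEAD COMPLETE ORIENTATION RULES

First apply R0. Then apply R1–R4 in any order until none applies.

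- **R0.** Copy the two arrowheads of each unshielded collider of G.
- **R1.** Given α ∗→ β ∘–∗ γ with α, γ nonadjacent, set β → γ.
- **R2.** Given α ∗–∘ γ and either α → β ∗→ γ or α ∗→ β → γ, set α ∗→ γ.
- **R3.** Given α ∗→ β ←∗ γ, α ∗–∘ θ ∘–∗ γ and θ ∗–∘ β, with α, γ nonadjacent, set θ ∗→ β.
- **R4.** Given a discriminating path ⟨θ, …, α, β, γ⟩ with β ∘–∗ γ, set β → γ if G has that edge. Otherwise set α ↔ β ↔ γ.

Call the result F. Its edges have the forms ∘–∘, ∘→, → and ↔.

**Lemma 1.** *R0–R4 are sound.*

*Proof.* R0 is sound by (e2). Let H ∈ [G] have all the marks placed so far. An unshielded triple not marked as a collider by R0 is a non-collider in H. With (a3) this gives R1, and R2 is (T).

In R3, a tail at β on the edge θβ would give β → θ in H. Since ⟨α, θ, γ⟩ is a non-collider, we would have, say, β → θ → α ∗→ β, which is not ancestral.

In R4 the path is discriminating in both G and H, so (e3) and the remark after Definition 2 apply. □

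Thus (T) also holds in F: a tail at C is excluded by soundness, and a circle by R2.

**Definition 4.** A **points to** B if they are adjacent and their edge in F is not into A. A path is **pointing** if each vertex points to the next. A **reaches** B if A = B or a pointing path leads from A to B.

**Lemma 2.** *Let ⟨V₀, …, Vₘ⟩ be a collider path in F with V₀ ∗→ V₁, and let C be off the path.*

*(a) If V₁, …, Vₘ point to C and V₀ is not adjacent to C, then Vᵢ → C for 1 ≤ i ≤ m.*

*(b) If Vₘ₋₁ ∗→ Vₘ ∘–∗ C, then for some j < m, ⟨V₀, …, Vⱼ, C⟩ is a collider path in F and Vⱼ₊₁ points to C.*

*Proof.* (a) R1 gives V₁ → C. Once V₁, …, Vᵢ₋₁ are parents of C, the path ⟨V₀, …, Vᵢ, C⟩ is discriminating. So R4 leaves no circle at Vᵢ on its last edge, and Vᵢ → C.

(b) Take the least j ≥ 0 such that Vⱼ₊₁, …, Vₘ all point to C. By (a), applied to ⟨Vⱼ, …, Vₘ⟩, the vertex Vⱼ is adjacent to C. If j > 0, then C ∗→ Vⱼ by minimality. □

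The next lemma is due to Ali et al. (2005) and Zhang (2006), following Meek (1995). We prove it by induction on the order in which arrowheads are placed.

**Lemma 3.** *If A ∗→ B ∘–∗ C in F, then A ∗→ C in F.*

With (T), this yields:

> **(T′)** If A ∗→ B in F and B points to C, then any edge of F between A and C is into C.

*Proof of Lemma 3.* Choose a counterexample whose arrowhead A ∗→ B was placed as early as possible. The lemma and (T′) then hold for all earlier arrowheads. For every E with E ∗→ B in F, rules R1 and R2 give:

> (∗) E is adjacent to C, and the edge is not C → E. If E → B, then E points to C.

In particular A ∗–∘ C. Consider the rule that placed A ∗→ B.

*R0.* We have A ∗→ B ←∗ E with A, E nonadjacent. The mark at C on the edge EC is not a tail, by (∗). If it is an arrowhead, R1 applies to ⟨E, C, A⟩. If it is a circle, R3 applies to the edge CB.

*R1.* We have E ∗→ A → B, with E, B nonadjacent and E ∗→ A earlier. By (∗), A ∘–∘ C, so E ∗→ C by induction. If B ∘–∘ C, then R1 applies to ⟨E, C, B⟩. If B ∘→ C, then R2 applies to the edge AC.

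*R2, or R4 with B = γ.* We have A → E ∗→ B or A ∗→ E → B, with both arrowheads earlier. (For R4 take E = α.) By induction E ∗→ C. In the first case (T) gives A ∗→ C. In the second, E points to C by (∗), and (T′) gives A ∗→ C.

*R3.* We have earlier arrowheads E ∗→ B ←∗ E′, where ⟨E, A, E′⟩ is an unshielded non-collider of G. By induction E ∗→ C ←∗ E′. By R1, the two marks of F at A on ⟨E, A, E′⟩ are both circles or include a tail. Accordingly R3 or R2 applies to the edge AC.

*R4 with B = β.* Write the path as ⟨V₀, …, Vₘ, γ⟩, with Vₘ₋₁ = α and Vₘ = B. Then A is α or γ. By (∗), C is adjacent to both and is not a parent of γ. So C is off the path. If γ ∗→ C, then also α ∗→ C by (T), and there is no counterexample. Hence C ∘–∗ γ.

Apply Lemma 2(b) to ⟨V₀, …, Vₘ⟩. If j > 0, then R4 applies to ⟨V₀, …, Vⱼ, C, γ⟩. If j = 0, then (T′) for the earlier arrowhead V₀ ∗→ V₁ gives V₀ ∗→ C, and R1 applies to ⟨V₀, C, γ⟩.

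Every case is contradictory. □

The following fact is familiar for PAGs (see Maathuis and Colombo 2015).

**Lemma 4.** *If A reaches B, then F has no edge B ∗→ A.*

*Proof.* Otherwise take a shortest pointing path ⟨V₀, …, Vₙ⟩ with Vₙ ∗→ V₀. Clearly n ≥ 2. Since G is ancestral, the path is not directed, so there is a first i with Vᵢ ∘–∗ Vᵢ₊₁. If i = 0, then Vₙ ∗→ V₁ by Lemma 3. If i > 0, then Vᵢ₋₁ → Vᵢ, so Vᵢ₋₁ points to Vᵢ₊₁ by R1 and R2. Either way Vᵢ can be dropped, a contradiction. □

In particular, a shortest pointing path between two vertices, within any given vertex set, is chordless.

We now describe the construction. Let **U** be the set of vertices at which F has no arrowhead.

**Definition 5.** A vertex V of a set **W** is a **potential sink** of **W** if F has no edge V → X with X ∈ **W**, and the vertices of **W** to which V points form a clique.

An **elimination** starts with all vertices, repeatedly deletes a potential sink of the current set, and stops at a subset **S** of **U**. We say A **precedes** B if A is deleted while B is still present.

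**Lemma 5.** *Given an elimination, form M from F as follows: a circle at A on an edge AB becomes an arrowhead if A precedes B, and a tail otherwise. Then M is a MAG in [G].*

*Proof.* **Step 1: M is ancestral and satisfies (e1) and (e2).** Edges within **S** are undirected, and no edge is into **S**. Every other edge is into its first deleted end, because a potential sink has no tails within the current set. This gives (a3). It also shows that children precede their parents, which gives (a1).

Suppose A ↔ B and A is an ancestor of B in M. Then B precedes A, so the arrowhead at A is already in F. But A reaches B, contradicting Lemma 4. This gives (a2).

Adjacencies are unchanged, and the unshielded colliders of G are in F. Conversely, take an unshielded collider of M. Its two arrowheads are not both circles in F, by Definition 5. By R1, it is not the case that exactly one is a circle. So the collider is in F, and hence in G.

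**Step 2: every collider path of M has a subsequence, with the same endpoints, that is a collider path of F.** The shortening argument here follows the analysis of collider paths in Zhao et al. (2005) and Ali et al. (2009).

Take a shortest subsequence ⟨V₀, …, Vₙ⟩ with the same endpoints that is a collider path of M. Suppose some interior vertex has a circle on this path in F, and let Vᵢ be the last such vertex to be deleted. By Step 1, Vᵢ₋₁ and Vᵢ₊₁ are adjacent. As Vᵢ cannot be dropped, one of them is interior and is a parent of the other in M. By symmetry, assume i ≥ 2 and Vᵢ₋₁ → C in M, where C = Vᵢ₊₁.

We have Vᵢ ∘–∗ C in F. Otherwise C ∗→ Vᵢ ∘–∗ Vᵢ₋₁, and Lemma 3 would give C ∗→ Vᵢ₋₁. So Vᵢ precedes C.

Take the least j ≥ 0 such that Vⱼ₊₁, …, Vᵢ₋₁ are all parents of C in M. They are deleted after C, hence after Vᵢ, so they are colliders on the path in F. By Lemma 2(a), applied to ⟨Vⱼ, …, Vᵢ⟩, the vertex Vⱼ is adjacent to C. In M this edge is into C by (T). If j > 0, it is Vⱼ ↔ C by the choice of j. Thus ⟨V₀, …, Vⱼ, Vᵢ₊₁, …, Vₙ⟩ is a shorter collider path of M, a contradiction.

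**Step 3: M is maximal.** Otherwise M has an inducing path p = ⟨V₀, …, Vₙ⟩ with nonadjacent endpoints. Choose p shortest, and subject to that, minimize the sum of the deletion times of its interior vertices. By Step 2, p is a collider path in F, and so in G. As G is maximal, some interior Vᵢ is an ancestor of neither endpoint in G.

Take a shortest directed path in M from Vᵢ to an endpoint of p, with first edge Vᵢ → C. It is uncovered, by (T) and (a2). If its first edge were directed in F, then by R1 all its edges would be, contrary to the choice of Vᵢ. So Vᵢ ∘–∗ C in F.

By symmetry, assume C is not among V₀, …, Vᵢ. Lemma 2(b) and (T′) give a collider path ⟨V₀, …, Vⱼ, C⟩ into C, with j < i. If C lies on p, continuing along p gives a shorter inducing path. If not, the same argument from the other end gives an inducing path ⟨V₀, …, Vⱼ, C, Vₖ, …, Vₙ⟩ with k > i. This path is either shorter than p or replaces Vᵢ by its child C, which is deleted earlier. Each outcome contradicts the choice of p.

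**Step 4: (e3) holds.** Let p = ⟨θ, …, β, γ⟩ be discriminating in both M and G. We must show that the graphs agree on whether the edge βγ is into β.

Suppose θ and β are adjacent. In either graph, if βγ is into β, then so is θβ, since otherwise β → θ and p is inducing. So βγ is into β exactly when ⟨θ, β, γ⟩ is an unshielded collider, and (e2) applies.

Suppose they are not adjacent. Step 2, applied to the part of p from θ to β, gives a collider path of F with at least two edges whose interior vertices point to γ. By Lemma 2(a), F has no circle at β on βγ. Both M and G therefore have the mark that F has there. □

## 4 TAIL COMPLETENESS

**Definition 6.** A pointing path ⟨V₀, …, Vₙ⟩ is **potentially directed** (p.d.) if no edge VᵢVᵢ₊₁ is out of Vᵢ₊₁.

Starting from F, apply the following rules in any order until none applies.

- **R5.** Given a cycle of ∘–∘ edges on which every three consecutive vertices form an unshielded triple, make all its edges undirected.
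- **R6.** Given α — β ∘–∗ γ, turn the circle at β into a tail.
- **R7.** Given α –∘ β ∘–∗ γ with α, γ nonadjacent, turn the circle at β on βγ into a tail.
- **R8.** Given α ∘→ γ and either α → β → γ or α –∘ β → γ, set α → γ.
- **R9.** Given α ∘→ γ and an uncovered p.d. path ⟨α, β, θ, …, γ⟩ with β, γ nonadjacent, set α → γ.
- **R10.** Given α ∘→ γ, β → γ ← θ, and uncovered p.d. paths from α to β and from α to θ whose second vertices are distinct and nonadjacent, set α → γ.

Call the result P. These rules only turn circles into tails, so P and F have the same arrowheads, and pointing can be read in either graph. From now on, marks refer to P unless stated otherwise.

**Main Theorem** (Zhang 2007). *P is the PAG of [G]. That is, R0–R10 place all the invariant marks and no others.*

**Lemma 6.** *R5–R10 are sound.*

*Proof.* Let H ∈ [G] have all the marks placed so far. Consider an uncovered walk ⟨V₀, …, Vₙ⟩ in which Vᵢ points to Vᵢ₊₁ for 0 < i < n. By R0 and (e2), none of its triples is a collider in H. So if V₀ ∗→ V₁ in H, then (a3) forces V₁ → ⋯ → Vₙ in H.

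Now suppose H has an arrowhead where a rule places a tail. For R5, the observation gives a directed cycle. For R6, (a3) fails. For R7, the observation gives β → α, although that edge is out of α.

For R8–R10 we have α ↔ γ in H, and we contradict (a2). In R8, (a3) gives α → β → γ. In R9, apply the observation to ⟨γ, α, β, …, γ⟩. In R10, the first edges of the two paths form an unshielded non-collider at α. By (a3) one of them is directed away from α, so its whole path is directed and α is an ancestor of γ. □

Call a vertex **rigid** if it is an endpoint of an undirected edge of P. By soundness and (a3), rigid vertices lie in **U**. By R6, every mark at a rigid vertex is a tail.

The next three lemmas do the work of Zhang's properties P2–P4 and of the chordality of the ∘–∘ edges.

**Lemma 7.** *Let ⟨V₀, …, Vₙ⟩ be an uncovered walk in which Vᵢ points to Vᵢ₊₁ for 0 < i < n. If its first edge is not out of V₁, then no edge VᵢVᵢ₊₁ is out of Vᵢ₊₁.*

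*Proof.* By induction it suffices to treat n = 2. If V₀ ∗→ V₁, then V₁ → V₂ by R1. If V₀ ∗–∘ V₁, a tail at V₂ would give V₂ — V₁ or V₂ –∘ V₁, and R6 or R7 would apply. □

A **tail walk** is an uncovered walk Y₀ –∘ Y₁ –∘ ⋯ –∘ Yₙ with Y₀ rigid.

**Lemma 8.** *(a) A vertex that reaches a vertex of **U** is in **U**.*

*(b) Every edge A –∘ B is the last edge of a tail walk. Consequently A, B ∈ **U**.*

*Proof.* (a) If A points to B ∈ **U**, then A ∘–∘ B in F. By Lemma 3, an arrowhead at A would give one at B.

(b) Use induction on the time at which the tail was placed. If A is rigid, the edge is itself a tail walk. Otherwise R7 placed the tail, using an earlier edge E –∘ A with E, B nonadjacent. As A is not rigid, that edge is still E –∘ A in P. Extend its tail walk by B. Finally, every vertex of a tail walk reaches Y₀ ∈ **U**, so (a) applies. □

**Lemma 9.** *If J ∘–∗ K, there is no chordless cycle ⟨K, J, …, K⟩ in which every vertex other than K points to the next. In particular, all vertices of a chordless cycle without arrowheads are rigid.*

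*Proof.* Suppose there is such a cycle. By Lemma 7, the path around it from J to K is p.d. If J ∘→ K, then R9 applies.

Otherwise K points to J, so the cycle has no arrowheads by Lemma 4. Each of its edges then has a circle at its forward end. If some edge also has a circle at its rear end, Lemma 7 applied backwards shows that all edges are ∘–∘, and R5 applies. So all edges are –∘. By Lemma 8(b), going round the cycle gives arbitrarily long tail walks.

Take a shortest tail walk ⟨Y₀, …, Yₙ⟩ that is not a chordless path. Since ⟨Y₀, …, Yₙ₋₁⟩ is a chordless path and the walk is uncovered, Yₙ is a new vertex adjacent to some Yᵢ with i ≤ n − 3. For the least such i, the walk

⟨Yₙ₋₁, Yₙ, Yᵢ, Yᵢ₋₁, …, Y₀⟩

is uncovered and lies in **U**. Its first edge has a circle at Yₙ. By Lemma 7 its last edge is not out of Y₀, although Y₀ is rigid. This proves the first claim.

A chordless cycle without arrowheads therefore has no circles, so its edges are undirected. □

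Fix a vertex set **W**. Its **components** are the classes of vertices that reach each other within **W**. By Lemma 4, no edge inside a component has an arrowhead. For **D** ⊆ **W**, let ∂**D** be the set of vertices of **W** ∖ **D** to which some vertex of **D** points. A component **D** is **terminal** if ∂**D** is empty. Every vertex of **W** reaches a terminal component.

**Lemma 10.** *Let **D** ⊆ **W** be nonempty, with ∂**D** a clique. Each of the following implies that **D** contains a potential sink of **W**.*

*(a) **D** ∪ ∂**D** induces a chordal graph, and no vertex of **D** has a child in **W**.*

*(b) **D** ∪ ∂**D** lies in one component, and **D** has no rigid vertex.*

*(c) **D** is a terminal component not contained in **U**.*

*Proof.* Under (a), Proposition 2 gives a simplicial vertex of **D** ∪ ∂**D** outside ∂**D**, and it is a potential sink.

Under (b), no edge within **D** ∪ ∂**D** has an arrowhead. A chordless cycle there would meet **D**, since ∂**D** is a clique, and Lemma 9 excludes this. So (a) holds.

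Under (c), **D** is disjoint from **U** by Lemma 8(a), so (b) holds. □

We come to the central step.

**Lemma 11.** *If **W** contains both ends of an edge J ∘–∗ K, then **W** has a potential sink other than K.*

*Proof.* Suppose not. All paths below lie in **W**, and reaching is within **W**. Among the vertices J ∈ **W** with J ∘–∗ K, choose one that reaches the fewest vertices. Let **R** be the set it reaches, and **Q** its component.

**Step 1: the structure of R.** Every vertex of **R** reaches K. Otherwise J reaches a terminal component that omits K, and hence omits J. A pointing path from J enters this component by an edge that is into it. Lemma 10(c) then gives a potential sink other than K.

By Lemma 4, every neighbor of K in **R** therefore points to K. Split **R** ∖ {K} into three sets:

- **O**, the vertices V with V ∘–∗ K;
- **T**, the vertices V whose edge to K is out of V;
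- **N**, the vertices not adjacent to K.

No vertex of **O** is rigid. By the choice of J, each vertex of **O** reaches all of **R**. So **O** ⊆ **Q**, each vertex of **O** points to all its neighbors in **R**, and any vertex of **O** could serve as J.

If K ∈ **Q**, then **R** = **Q**, and no edge within **R** has an arrowhead. If K ∉ **Q**, then:

> (†) For V ∈ **O** and X ∈ **T** we have V ∘→ K and X → K, and any edge VX has a circle at V.

Indeed, K does not reach V, so V ∘→ K. Thus K ∉ **U**, which excludes X — K and X –∘ K. A tail at V on VX would then trigger R6 or R8.

**Step 2: there is no forbidden path.** Call an uncovered path ⟨X, V₁, …, Vₘ, Y⟩ with m ≥ 1 **forbidden** if X, Y ∈ **T**, all Vᵢ lie in **O**, and it has no chord except possibly XY. (Compare the unbridged paths in Wang and Zhou 2026.) Suppose one exists.

If K ∉ **Q**, then (†) and Lemma 7, applied from each end, show that ⟨V₁, …, Vₘ, Y⟩ and ⟨V₁, X⟩ are p.d. So R10 applies to V₁ ∘→ K.

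If K ∈ **Q**, we show that V₁ is rigid, which is impossible. If X and Y are adjacent, this is Lemma 9. Otherwise Lemma 7, applied to ⟨X, K, Y⟩ in each direction, gives X — K — Y. Then X and Y are rigid, so the path is out of both. By Lemma 7 its first edge is also out of V₁, so X — V₁.

**Step 3: no edge joins O to N.** Otherwise we may assume that J has a neighbor in **N**. Let **N**₀ be the set of vertices of **N** that J reaches within **N** ∪ {J}. Let **D** be a terminal component of **N**₀. Its boundary ∂**D**, taken in **W**, lies in **O** ∪ **T**. We verify the hypotheses of Lemma 10(b).

(i) *J is adjacent to every X ∈ ∂**D** other than itself.* If not, take a shortest pointing path from J to X with interior in **N**. With K it forms a chordless cycle excluded by Lemma 9.

(ii) *The set **D** ∪ ∂**D** lies in one component of **W**.* Let Z ∈ **D** point to X ∈ ∂**D**. It suffices to show that X points to Z. Suppose instead that Z ∗→ X. By Lemma 4, X does not reach Z, so it does not reach J. By (i), J ∗→ X. Now ⟨Z, X, J⟩ is a collider path, X and J point to K, and Z is not adjacent to K. Lemma 2(a) gives J → K, a contradiction.

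(iii) *The set ∂**D** is a clique.* Suppose X, Y ∈ ∂**D** are distinct and nonadjacent. A shortest path between them through **D** has no arrowheads, by (ii), and forms a chordless cycle with K. Lemma 9, applied in each direction, gives X, Y ∈ **T**. By (i), ⟨X, J, Y⟩ is then a forbidden path.

(iv) *No Z ∈ **D** is rigid.* Prefix K to a shortest pointing path from J to Z within **N** ∪ {J}. The result is uncovered, so by Lemma 7 its last edge is not out of Z.

Thus **D** contains a potential sink of **W**. As K ∉ **D**, this is a contradiction.

**Step 4: a potential sink in O.** Now let **D** be the set of vertices joined to J by paths within **O**, including J. By Step 3, ∂**D** ⊆ **T** ∪ {K}. We verify the hypotheses of Lemma 10(a).

Two nonadjacent vertices of ∂**D** would lie in **T**, and a shortest path between them through **D** would be forbidden. So ∂**D** is a clique.

No vertex of **D** has a child in **W**. This is clear if K ∈ **Q**, and otherwise follows from **D** ⊆ **Q** and (†).

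Suppose **D** ∪ ∂**D** contains a chordless cycle. The cycle avoids K, which is adjacent to all the other vertices of this set. It has at most two vertices in the clique ∂**D**. If it had two, they would be consecutive, and the rest of the cycle would join them by a forbidden path. So it has at most one vertex outside **D**.

As **D** has no rigid vertex, Lemma 9 shows that the cycle has an arrowhead. Hence K ∉ **Q**, and the cycle has exactly one vertex X ∈ **T**. Let V be next to X on the cycle. Then V ∘–∗ X by (†), and every vertex of the cycle other than X points to both its neighbors on it. This contradicts Lemma 9.

So **D** contains a potential sink of **W**, and it is not K. This contradiction proves the lemma. □

*Proof of the Main Theorem.* By Lemmas 1 and 6, every arrowhead and tail of P is invariant. Let J ∘–∗ K be an edge of P. By Lemma 5, it suffices to find one elimination in which J precedes K and one in which it does not.

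Whenever the current set is not contained in **U**, a vertex outside **U** reaches a terminal component. By Lemma 8(a) this component is outside **U**, and by Lemma 10(c) it contains a potential sink. Call the deletion of such a vertex a **standard step**. Any sequence of deletions of potential sinks can be completed to an elimination by standard steps.

*J precedes K.* By Lemma 11, we can keep deleting potential sinks other than K until J has been deleted. Then finish with standard steps.

*J does not precede K.* If the edge is J ∘–∘ K, exchange the roles of J and K above. Otherwise use standard steps only. If the edge is K –∘ J, then J ∈ **U** by Lemma 8(b), so J is never deleted. If it is J ∘→ K, then K does not reach J, by Lemma 4. So J lies in no terminal component while K is present.

Each circle of P is therefore an arrowhead in one member of [G] and a tail in another. □

## 5 CONCLUSION

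The proof separates two tasks. Rules R0–R4 ensure that every elimination produces an equivalent MAG. Rules R5–R10 ensure that a circle survives only where an elimination can turn it into an arrowhead. Since R5–R10 place no arrowheads, the arrowhead completeness of R0–R4 follows as a corollary.

The completeness argument used R5 and R9 only on chordless cycles, and R10 only when one of its two paths is a single edge. The theorem therefore remains true with these three rules so restricted.
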